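# The Price of Impartial Federated Learning under Dynamic Client Participation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Incentive mechanisms for federated learning (FL) let clients select different participation probabilities and then reweight their updates. Each aggregate is then unbiased, but the distribution of the trained model still depends on who selected which level. We call training *impartial* if it does not. We determine the cost of impartiality when $N$ clients participate independently with known probabilities $q_i\ge q_0>0$. First, we construct an unbiased rule for aggregating bounded updates whose output has exactly the same law under every participation profile, in any dimension $d$. The rule sometimes waits for extra rounds, and the guarantee does not cover its timing. Second, consider updates of norm at most $G$, fixed $q_0$, and $d=o(N/\log N)$. The least worst-case mean squared error of an unbiased impartial rule that uses at most $1+1/N$ rounds on average is $(H_d-1+o(1))G^2/N$. Here $H_d$ is the average of $1/q_i$ over the $N/d$ least active clients. Third, consider smooth strongly convex losses with Lipschitz Hessians and locally bounded sample gradients, with $N$ and $d$ fixed. A semidefinite program then gives the exact local asymptotic minimax risk over all algorithms whose final model is impartial. Finally, we derive the contracts that minimize $H_d$ under a budget.

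**KEYWORDS:** Federated learning; dynamic client participation; impartiality; unbiased aggregation; minimax lower bound; contract

## 1 Introduction

In FL, a server trains a model on data that stay with self-interested clients. A limited budget rules out full participation, and training on cheap clients alone biases the model. Luo et al. [1] therefore pay every client to participate with some probability $q_i$ and weight its update by $1/q_i$. The ENTIRE mechanism of Lu et al. [2] extends this approach to private costs and non-convex losses. Its stated aim is impartial training, which it pursues through contracts that minimize $\sum_i1/q_i$.

However, three difficulties remain. *First, unbiased updates do not give an impartial model.* Take two clients with losses $\sin w$ and $0$, and run the reweighted method from $w_0=0$ with learning rate $2$. Then $\mathbb E w_2=-2+q_1(1-\cos(1/q_1))$, so even the expected model depends on the first client's contract. *Second, this dependence affects incentives and privacy.* A client can steer the model by misreporting its cost, and the released model carries information about private costs. *Third, the obvious remedy can be expensive.* The server can discard reports until every client is heard at the lowest rate, but this wastes the additional participation it has paid for.

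We ask how accurate training can be if the *law* of the model must not depend on the participation levels. Our main contributions are as follows.

(1) Methodologically, we give an aggregation rule for bounded updates whose output law is exactly the same for all profiles in $[q_0,1]^N$ (Theorem 1). It needs no assumption on the losses. Under an explicit covariance condition, it finishes in one round with high probability.

(2) Theoretically, we bound the price of impartiality over all unbiased rules (Theorem 2). The bounds identify $H_d$, with its exact constant, for fixed $q_0$ and $d=o(N/\log N)$. When the lowest level is at least $1/N$, they determine one plus the price up to logarithmic factors in every dimension. For strongly convex losses satisfying Assumption 1, with $N$ and $d$ fixed, we find the exact asymptotic price on each instance when only the final model must be impartial (Theorem 3).

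(3) Economically, we derive the contracts that minimize $H_d$ (Theorem 4). All clients outside the most expensive $1/d$ fraction receive one common contract.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 treats aggregation, Section 5 the final model, and Section 6 the contracts. Section 7 concludes.

## 2 Related Work

Inverse-probability weighting is due to Horvitz and Thompson [3]. Roth and Schoenebeck [4] and Chen et al. [5] minimize its worst-case variance when costs are private, and [1,2] optimize related convergence bounds for FL. Other FL methods learn unknown participation probabilities [6] or reduce participation variance with stored updates [7]. These works control the error of training. In contrast, we also require its entire output law to be invariant.

Subtracting the covariance of gradient noise from injected Gaussian noise is a known idea in Langevin sampling [8]. Das et al. [9] analyze it and obtain approximation errors that decay polynomially in the batch size. Chen et al. [10] obtain high-accuracy samplers from adaptively many i.i.d. stochastic gradients. Liu et al. [11] preserve a Gaussian law exactly along a walk by working one direction at a time. Our rule uses both covariance subtraction and a one-direction argument. Its new ingredient is a family of scalar weights that gives every participation level the same, slightly non-Gaussian, target. This yields exact equality of laws in any dimension, including dimensions in which an exactly Gaussian target is unattainable.

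Our lower bounds build on the inequality of Godambe and Joshi [12], the orthogonality argument for decision trees in [13], fingerprinting [14,15], and the van Trees inequality [16]. Impartiality lets us apply these tools to a single output law under many different profiles. The contract calculation uses Myerson's ironing [17].

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $N$ clients. In each round, client $i$ participates with probability $q_i$, independently of everything else. The server knows the profile $\boldsymbol q=(q_1,\dots,q_N)$ from the signed contracts.

In one *aggregation step*, client $i$ holds an update $g_i\in\mathbb R^d$ and reports it whenever it participates. If the updates are random, we condition on them. A *rule* stops after an almost surely finite number $\tau$ of rounds and outputs an estimate $Y$ of $\bar g=N^{-1}\sum_ig_i$. It may be randomized and adaptive, and it may depend on $\boldsymbol q$. It is *unbiased* if $\mathbb EY=\bar g$ for all admissible updates.

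We write $\varphi_v$ for the density of $\mathcal N(0,v)$ and $\preceq$ for the positive semidefinite order. Outside Section 5, $c$ and $C$ denote positive absolute constants.

### 3.2 Problem Formulation

**Definition 1 (Impartiality).** *A rule is impartial over a set $\mathcal Q$ of profiles if, for all admissible updates, the law of $Y$ is the same for every $\boldsymbol q\in\mathcal Q$.*

If a change of contract alters the law of the model, a client that values a suitable event highly enough will distort its choice. If the law is unchanged, every valuation of the model cancels from the client's comparison of contracts.

**Definition 2 (Price).** *For a profile $\boldsymbol q$ and $\delta\ge0$, let*

$$V_\delta(\boldsymbol q,d)=\inf\ \sup_{\|g_1\|,\dots,\|g_N\|\le G}\ \frac N{G^2}\,\mathbb E\|Y-\bar g\|^2 .$$

*The infimum is over unbiased rules that are impartial over the permutations of $\boldsymbol q$ and satisfy $\mathbb E\tau\le1+\delta$ for all these profiles and updates.*

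The governing quantity is

$$H_d=\min_{t\in\mathbb R}\Big\{t+\frac dN\sum_{i=1}^N\Big(\frac1{q_i}-t\Big)_+\Big\}.\tag{1}$$

This is a conditional value at risk [18]. Let $u_1\ge\dots\ge u_N$ be the numbers $1/q_i$ in decreasing order, and write $N=dk+j$ with $0\le j<d$. The minimum is attained at $t=u_{\lceil N/d\rceil}$, and

$$NH_d=d(u_1+\dots+u_k)+j\,u_{k+1},\tag{2}$$

where the last term is absent if $j=0$. Thus $NH_1$ is the objective of [2], while $H_d=1/\min_iq_i$ for $d\ge N$.

## 4 Impartial Aggregation and Its Price

In this section, we construct the weights, combine them into an aggregation rule, and compare the rule with all others.

### 4.1 Weights with a Common Target

Fix $\bar\rho\ge1$ and $0<\eta\le1/2$. For a sufficiently large absolute constant $C_0$, put

$$\Lambda=C_0\bar\rho^2\eta^{-2}\log^3(2\bar\rho/\eta),\qquad \beta=\frac{\eta}{8\Lambda}.$$

Let $\mu$ be the law that equals $1$ with probability $1-\beta$ and is $\mathcal N(1,\Lambda)$ otherwise. It has mean $1$ and variance $\eta/8$. Its convolution with $\mathcal N(0,\Lambda)$ has density

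$$h(x)=(1-\beta)\varphi_\Lambda(x-1)+\beta\varphi_{2\Lambda}(x-1).$$

**Lemma 1.** *For $\rho\in[1,\bar\rho]$, let $f=\eta\rho^2/\Lambda$. Then*

$$r_\rho(x)=\frac{\rho h(x)-(\rho-1)\varphi_\Lambda(x)-(1-f)\varphi_{\Lambda-\rho(\rho-1)}(x-\rho)}{f}\tag{3}$$

*is a probability density.*

**Proof.** The integral is $1$, so we only need to show that the numerator is nonnegative. Rescale by $z=x/\sqrt\Lambda$, and put $\kappa=\rho/\sqrt\Lambda$ and $Z=\sqrt{10\log(2/\beta)}\ge1$. Since $Z^2\le C\log(C_0)\log(2\bar\rho/\eta)$, we have

$$\kappa Z^3\le C\eta\,C_0^{-1/2}\log^{3/2}C_0 .\tag{4}$$

In particular, we may assume $\kappa Z\le1/10$.

Suppose first that $|z|\le Z$. For $0\le m\le\kappa$ and $0\le v\le m^2$, let $F(m,v)=\varphi_{1-v}(z-m)/\varphi_1(z)$. Then

$$\log F(m,v)=-\tfrac12\log(1-v)+\frac{2mz-m^2-vz^2}{2(1-v)} .$$

Hence $1/2\le F\le2$, and Taylor expansion gives

$$F(m,v)=1+mz+\tfrac12(m^2-v)(z^2-1)+O(m^3Z^3).$$

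Set $F_1=F(\kappa/\rho,0)$ and $F_2=F(\kappa,(1-1/\rho)\kappa^2)$. The terms of order at most two cancel in $\rho F_1-(\rho-1)-F_2$, which is therefore $O(\kappa^3Z^3)$. The numerator of Eq. (3), divided by $\varphi_\Lambda(x)$, is at least

$$\rho(1-\beta)F_1-(\rho-1)-(1-f)F_2\ \ge\ \frac f2-2\rho\beta-C\kappa^3Z^3\ \ge\ \kappa^2\Big(\frac\eta4-C\kappa Z^3\Big).$$

Here we used $2\rho\beta\le f/4$ and $f=\eta\kappa^2$. By Eq. (4), the last expression is nonnegative for large $C_0$.

Suppose next that $|z|>Z$, so that $\kappa\le|z|/10$. After rescaling, both subtracted densities are at most $\pi^{-1/2}e^{-(0.9z)^2/2}$, and their coefficients sum to at most $\rho$. The rescaled $h$ is at least $\beta(4\pi)^{-1/2}e^{-(1.1z)^2/4}$. The ratio of this lower bound to that upper bound is at least $(\beta/2)e^{z^2/10}\ge1$. □

Let $D_\rho$ be the law of the following pair $(\omega,\lambda)$. With probability $1-f$, it equals $(\rho,\rho(\rho-1))$. Otherwise $\omega$ has density $r_\rho$ and $\lambda=\Lambda$. The first coordinate is a weight. The second is an amount of variance that the server removes from its Gaussian noise in the direction of the client's update.

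### 4.2 The Aggregation Rule

Fix $0<q_0\le\bar q\le1$, $\delta\in(0,1]$, and a positive definite matrix $\Sigma$. Apply Section 4.1 with $\bar\rho=\bar q/q_0$, and put

$$\epsilon=\frac{\eta^2}{12\log(eN^2/(q_0\delta))},\qquad K=\frac{C_0}{\eta^2\epsilon}\log^3\frac2{\eta q_0}.\tag{5}$$

A *reference weight* is drawn from $\mu$ with probability $\bar q$ and is $0$ otherwise. The *first-round pair* $(\omega_i,\lambda_i)$ of client $i$ is drawn as follows.

- If $i$ is absent in the first round, the pair is $(0,0)$.
- If $i$ is present and $q_i\ge\bar q$, then $\lambda_i=0$. The weight $\omega_i$ is drawn from $\mu$ with probability $\bar q/q_i$ and is $0$ otherwise.
- If $i$ is present and $q_i<\bar q$, the pair is drawn from $D_{\bar q/q_i}$.

All draws are independent, and their laws do not depend on the updates. Write $a_i=g_i/(N\bar q)$.

**Algorithm 1:** Impartial aggregation

1. Collect one round of reports. Set $y=0$ and $A=0$.
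2. For $i=1,\dots,N$:
   - If $A\preceq(1-\epsilon)\Sigma$, draw the first-round pair $(\omega_i,\lambda_i)$.
   - Otherwise, wait until client $i$ has reported, draw a reference weight $\omega_i$, and set $\lambda_i=0$.
   - Update $y\leftarrow y+\omega_ia_i$ and $A\leftarrow A+\lambda_ia_ia_i^\top$.
3. Output $Y\sim\mathcal N(y,\Sigma-A)$.

**Theorem 1.** *Suppose that*

$$Kg_ig_i^\top\preceq(Nq_0)^2\,\Sigma\quad\text{for all } i.\tag{6}$$

*(a) For every $\boldsymbol q\in[q_0,1]^N$, Algorithm 1 is well defined, and its output has exactly the law of*

$$Y^*=\frac1{N\bar q}\sum_{i=1}^N\omega_i^*g_i+W,$$

*where the reference weights $\omega_i^*$ and $W\sim\mathcal N(0,\Sigma)$ are independent. In particular, the rule is impartial and unbiased, with covariance*

$$\Sigma+\Big(\frac{1+\eta/8}{\bar q}-1\Big)\frac1{N^2}\sum_{i=1}^Ng_ig_i^\top.\tag{7}$$

*(b) Suppose also that*

$$\frac1{N^2}\sum_{i:\,q_i<\bar q}\Big(\frac{1+\eta}{q_i}-\frac1{\bar q}\Big)g_ig_i^\top\preceq(1-\eta)\Sigma .\tag{8}$$

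*Then the algorithm waits with probability at most $q_0\delta/N$, and $\mathbb E\tau\le1+\delta$.*

**Proof.** (a) Since $\Lambda/\bar q^2\le\epsilon K/q_0^2$, Eq. (6) gives $\Lambda a_ia_i^\top\preceq\epsilon\Sigma$. The matrix $A$ grows only when $A\preceq(1-\epsilon)\Sigma$, and $\lambda_i\le\Lambda$. Hence $A\preceq\Sigma$ throughout.

Let $\zeta$ be an independent standard normal variable. We claim that a first-round pair satisfies

$$\omega_i+\sqrt{\Lambda-\lambda_i}\,\zeta\ \overset{d}{=}\ \omega_i^*+\sqrt\Lambda\,\zeta .\tag{9}$$

This is immediate if $q_i\ge\bar q$. Otherwise put $\rho=\bar q/q_i$. By Eq. (3), the left side has density

$$(1-q_i)\varphi_\Lambda+q_i\big(\rho h-(\rho-1)\varphi_\Lambda\big)=(1-\bar q)\varphi_\Lambda+\bar qh,$$

which is the density of the right side.

Let $Y^{(i)}$ be the output when the first $i$ clients are treated as in Algorithm 1, and all later clients receive fresh reference weights and $\lambda=0$. Then $Y^{(0)}$ has the law of $Y^*$, and $Y^{(N)}=Y$. To compare $Y^{(i-1)}$ with $Y^{(i)}$, condition on the first $i-1$ pairs and let $A$ be the current matrix.

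If $A\not\preceq(1-\epsilon)\Sigma$, the two constructions coincide. Otherwise $\Sigma-A-\Lambda a_ia_i^\top\succeq0$. Both outputs can then be written as

$$y+\sum_{j>i}\omega_j^*a_j+W'+Xa_i,\qquad W'\sim\mathcal N(0,\Sigma-A-\Lambda a_ia_i^\top),$$

with independent summands. The scalar $X$ is the left side of Eq. (9) for $Y^{(i)}$ and the right side for $Y^{(i-1)}$. Thus the two laws agree, and induction gives the law of $Y$. Its mean and covariance follow from those of $\mu$.

(b) Draw the first-round pairs of all clients in advance. The algorithm waits only if these pairs satisfy $\sum_i\lambda_ia_ia_i^\top\not\preceq(1-\epsilon)\Sigma$. For $q_i<\bar q$ and $\rho=\bar q/q_i$,

$$\mathbb E\lambda_i\le q_i\big(\rho(\rho-1)+\eta\rho^2\big)=\bar q^2\Big(\frac{1+\eta}{q_i}-\frac1{\bar q}\Big).$$

The matrices $X_i=\lambda_i\Sigma^{-1/2}a_ia_i^\top\Sigma^{-1/2}$ are independent and positive semidefinite. They have norm at most $\epsilon$ and act on a common subspace of dimension at most $N$. By Eq. (8), $\|\sum_i\mathbb EX_i\|\le m:=1-\eta$. For such matrices, the matrix Chernoff inequality [19] states that

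$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge(1+x)m\Big)\le Ne^{-x^2m/(3\epsilon)},\qquad 0\le x\le1.$$

Take $x=\eta/(2m)$ and note that $\epsilon\le\eta/2$. The probability of waiting is then at most $Ne^{-\eta^2/(12\epsilon)}\le q_0\delta/N$. Waiting for all clients takes at most $N/q_0$ further rounds in expectation. □

Theorem 1 applies to whole training runs. Suppose the server updates its state from the aggregates alone. Suppose also that, given the history, the law of the next updates depends only on that state, and that the updates satisfy Eq. (6). Clipped local SGD is an example. By induction, the entire sequence of models has the same law for all profiles, whether or not the losses are convex.

The non-Gaussian target is essential in high dimension. Suppose a rule produced exactly $\mathcal N(\bar g,s^2I)$ for all updates of norm at most $G$. Its output measure on the event that client $i$ never reports does not depend on $g_i$, so it lies below all the corresponding Gaussian laws. Integrating the infimum of their densities bounds the probability of this event by $\mathbb Ee^{-G\|\zeta\|/(Ns)}$, where $\zeta\sim\mathcal N(0,I_d)$. For fixed $s$, this tends to $0$ as $d$ grows.

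### 4.3 Upper and Lower Bounds on the Price

**Theorem 2.** *Let $q_0=\min_iq_i$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$, and let $K$ be as in Eq. (5). For all $N$ and $d$,*

$$\frac{H_d}{1+\delta}\ \le\ 1+V_\delta(\boldsymbol q,d)\ \le\ \min\Big\{\frac1{q_0},\ (1+4\eta)H_d+\frac{Kd}{Nq_0^2}\Big\}.\tag{10}$$

*If $q_0\ge1/N$, then also*

$$1+V_\delta(\boldsymbol q,d)\ \ge\ c\min\Big\{\frac1{q_0},\ \frac d{Nq_0^2\log(e/q_0)}\Big\}.\tag{11}$$

**Proof.** By scaling, assume $G=1$.

*Upper bound.* Keeping each first-round report with probability $q_0/q_i$ and weighting it by $1/(Nq_0)$ is impartial and unbiased. This gives the bound $1/q_0$.

For the other bound, let $t=u_{\lceil N/d\rceil}$. Apply Theorem 1 with $\bar q=1/t$ and $\Sigma=s^2I$, where

$$N^2s^2=\frac K{q_0^2}+\frac1{1-\eta}\sum_{i:\,u_i>t}\big((1+\eta)u_i-t\big).$$

These parameters are invariant under permutations, and Eqs. (6) and (8) hold for every permutation of $\boldsymbol q$. Fewer than $N/d$ of the $u_i$ exceed $t$, so $(d/N)\sum_{u_i>t}u_i\le H_d$. By Eqs. (1) and (7),

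$$1+N\,\mathbb E\|Y-\bar g\|^2\le\Big(1+\frac\eta8\Big)t+dNs^2\le\frac{1+\eta}{1-\eta}H_d+\frac{Kd}{Nq_0^2}.$$

Finally, $(1+\eta)/(1-\eta)\le1+4\eta$.

*Lower bound in Eq. (10).* Fix a rule as in Definition 2 with finite error. Let $I_i$ indicate that client $i$ reports before the rule stops. Wald's identity bounds $\Pr(I_i=1)$ by $1+\delta$ times the level of client $i$.

Partition the clients into groups $B_1,\dots,B_d$, of which $j$ have size $k+1$ and the others have size $k$. For $i\in B_l$, let $g_i$ be $\sigma_i$ times the $l$th coordinate vector, where the $\sigma_i$ are independent uniform signs. Unbiasedness gives $\mathbb E[Y_l\sigma_i]=1/N$ for $i\in B_l$.

Fix $l$, and run the rule under a permutation that gives $B_l$ the lowest levels. On the event $I_i=0$, the transcript does not depend on $\sigma_i$. Hence $\mathbb E[Y_l\sigma_iI_i]=1/N$.

The variables $\sigma_iI_i$ are pairwise orthogonal. To see this, order the first reports by round and then by index. Of any two revealed signs, the later one is uniform given everything that precedes its report. Bessel's inequality now gives

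$$\mathbb EY_l^2\ge\sum_{i\in B_l}\frac1{N^2\Pr(I_i=1)}\ge\frac{u_1+\dots+u_{|B_l|}}{(1+\delta)N^2}.$$

By impartiality, the left side does not depend on the permutation. We may therefore sum over $l$, although each term was bounded under a different profile. By Eq. (2), $\mathbb E\|Y\|^2\ge H_d/((1+\delta)N)$. Unbiasedness also gives $\mathbb E\|Y-\bar g\|^2=\mathbb E\|Y\|^2-1/N$, which proves the bound.

*Proof of Eq. (11).* Let $v$ be the worst-case mean squared error of the rule plus $1/N$, and put $r=2\pi\sqrt v$. If $r>1/2$, then $Nv\ge cN\ge c/q_0$. So assume $r\le1/2$.

Draw $\theta\in\mathbb R^d$ with independent coordinates, each of density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, where $b=r/\sqrt d$. The score of this prior has expected squared norm $\pi^2d^2/r^2$. Given $\theta$, draw the updates independently, with independent coordinates in $\{\pm d^{-1/2}\}$ and mean $\theta$. The score of $g_i$ is $d\,z_i$, where

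$$z_{il}=\frac{g_{il}}{1+d\,g_{il}\theta_l}.$$

Given $\theta$, these entries are independent, centered, and bounded by $2/\sqrt d$.

Let $Y'$ be the projection of $Y$ onto the ball of radius $r$ about the origin. This ball contains $\theta$, so $\mathbb E\|Y'-\theta\|^2\le\mathbb E\|Y-\theta\|^2\le v$. Integration by parts against the prior and the Cauchy–Schwarz inequality give

$$d\sum_i\mathbb E\langle Y',z_i\rangle=\mathbb E\,\mathrm{div}_\theta\,\mathbb E[Y'\mid\theta]\ \ge\ d-\sqrt v\,\frac{\pi d}r=\frac d2 .\tag{12}$$

For each $i$, choose a permutation that gives client $i$ the level $q_0$, and compute $\chi_i=\Pr(I_i=1\mid g_1,\dots,g_N,Y)$ under it. As before, the event $I_i=0$ contributes nothing, so $\mathbb E\langle Y',z_i\rangle=\mathbb E[\chi_i\langle Y',z_i\rangle]$. Moreover, $\mathbb E\chi_i\le\alpha:=\min\{1,2q_0\}$. By impartiality, all these statements concern one joint law of $(\theta,g_1,\dots,g_N,Y)$.

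Given these variables, form a set $B$ by including each $i$ with probability $\chi_i$. Then $\mathbb E|B|\le N\alpha$, and Eq. (12) gives

$$\tfrac12\le r\,\mathbb E\big\|\textstyle\sum_{i\in B}z_i\big\|.\tag{13}$$

For a fixed set of size $n$, Hoeffding's inequality on a $1/2$-net of the sphere shows that the squared norm of its sum exceeds $32nx/d$ with probability at most $5^de^{-x}$. There are at most $(eN/n)^n$ such sets. A union bound therefore gives a variable $X\ge0$ with $\Pr(X>x)\le e^{-x}$ such that, simultaneously for all nonempty sets $B$,

$$\big\|\textstyle\sum_{i\in B}z_i\big\|^2\le\dfrac{32|B|}d\Big(2d+2|B|\log\dfrac{eN}{|B|}+X\Big).$$

The function $n\sqrt{\log(eN/n)}$ is increasing and concave on $[0,N]$. By the Cauchy–Schwarz and Jensen inequalities, the expectation in Eq. (13) is at most

$$C\Big(\sqrt{N\alpha}+N\alpha\sqrt{\log(e/\alpha)/d}\Big).$$

Substituting $r=2\pi\sqrt v$ proves Eq. (11). □

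Theorem 2 has three consequences.

- If $q_0$ is bounded below and $d=o(N/\log N)$, letting $\eta\to0$ slowly gives $V_{1/N}=H_d-1+o(1)$.
- If $q_0\ge1/N$, then $1+V_\delta$ is within a factor polylogarithmic in $N/\delta$ of $H_d+\min\{1/q_0,\,d/(Nq_0^2)\}$, for every $d$.
- If at least $N/d$ clients have the lowest level, then $V_0=1/q_0-1$, because the proof of the first lower bound also covers $\delta=0$. Discarding reports is then exactly optimal in the worst case. This includes every $d\ge N$.

For example, suppose one client in a thousand has level $10^{-3}$ and the rest have level $1/2$. Then $H_1\approx3$, $H_{10}\approx12$, $H_{100}\approx102$ and $H_{1000}=1000$.

## 5 The Price of an Impartial Final Model

Theorem 2 concerns one unbiased aggregate and worst-case updates. We now allow any training algorithm, biased or not, and constrain only its final model.

**Assumption 1.** *The loss $\ell(w;z)$ is twice differentiable, $\gamma$-strongly convex and smooth in $w$. Its Hessian is Lipschitz in $w$, and $\|\nabla\ell(0;z)\|$ is bounded. All constants are known and uniform in $z$.*

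An *instance* is a tuple $\boldsymbol P=(P_1,\dots,P_N)$ of unknown data distributions. Let $w^*$ minimize $L(w)=N^{-1}\sum_i\mathbb E_{P_i}\ell(w;z)$. At each participation, client $i$ draws a fresh sample from $P_i$ and reports a function of it chosen by the server. An algorithm is impartial over $\mathcal Q$ if, on every instance, its output $\hat w$ has the same law for all $\boldsymbol q\in\mathcal Q$.

Put $J=\nabla^2L(w^*)$ and $C_i=\mathrm{Cov}_{P_i}(\nabla\ell(w^*;z))$, and define

$$S_{\boldsymbol q}=\frac1{N^2}\sum_{i=1}^N\frac{J^{-1}C_iJ^{-1}}{q_i},\qquad \Pi(\boldsymbol P)=\min\{\operatorname{tr}S:\ S\succeq S_{\boldsymbol q}\ \text{for all }\boldsymbol q\in\mathcal Q\}.\tag{14}$$

If every $S_{\boldsymbol q}$ changes by at most $x$ in norm, then $\Pi$ changes by at most $d\,x$.

**Theorem 3.** *Fix $N$, $d$, a nonempty set $\mathcal Q\subseteq[q_0,1]^N$, and a loss satisfying Assumption 1. Consider algorithms that use at most $T$ rounds in expectation for every instance and every $\boldsymbol q\in\mathcal Q$, and let $T\to\infty$.*

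*(a) For every instance $\boldsymbol P$, every such algorithm that is impartial over $\mathcal Q$ satisfies*

$$\sup_{\boldsymbol P'}\ T\,\mathbb E_{\boldsymbol P'}\|\hat w-w^*(\boldsymbol P')\|^2\ge\Pi(\boldsymbol P)-o(1),$$

*where $\boldsymbol P'$ ranges over the instances with $|dP_i'/dP_i-1|\le T^{-1/3}$ for all $i$.*

*(b) For all large $T$, there is such an algorithm that is impartial over all of $[q_0,1]^N$ and satisfies $T\,\mathbb E_{\boldsymbol P}\|\hat w-w^*\|^2\le\Pi(\boldsymbol P)+o(1)$, uniformly over instances.*

**Proof.** Constants may depend on $N$, $d$, $q_0$ and Assumption 1. All minimizers lie in a known ball, on which sample gradients are bounded.

(a) Let $\psi_i(z)$ be $\nabla\ell(w^*;z)$ minus its mean under $P_i$. Consider the instances

$$dP_{i,\theta}=(1+\langle\theta_i,\psi_i\rangle)\,dP_i .$$

Give $\theta\in\mathbb R^{Nd}$ the product cosine-squared prior on a cube of half-width $r=cT^{-1/3}$. For small $c$, these instances lie in the stated neighborhood. Implicit differentiation gives

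$$\partial w^*(\theta)/\partial\theta_i=-J^{-1}C_i/N+O(r).$$

Let $E$ be the second-moment matrix of $\hat w-w^*(\theta)$ under this prior, which we may assume is finite. By impartiality, $E$ does not depend on $\boldsymbol q$.

Fix $\boldsymbol q\in\mathcal Q$ and a unit vector $u$. Put $a=u^\top S_{\boldsymbol q}u$, and consider the direction with blocks $b_i=-J^{-1}u/(Nq_i)$. In this direction, $u^\top w^*(\theta)$ has derivative $a+O(r)$, and the prior has Fisher information $O(r^{-2})$.

Even if the server sees the samples themselves, their scores are martingale differences, and client $i$ supplies at most $q_iT$ samples in expectation. The information in the data is therefore at most

$$(1+O(r))\,T\sum_iq_i\,b_i^\top C_ib_i=T(a+O(r)).$$

The van Trees inequality [16] bounds the Bayes mean squared error below by the squared mean derivative divided by the sum of the prior and data information. Apply it to $\hat w\mathbf 1\{\tau\le n\}$ with the data stopped at $\min\{\tau,n\}$, and let $n\to\infty$. Since $r^{-2}/T=O(r)$, we obtain

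$$T\,u^\top Eu\ge\frac{(a-Cr)_+^2}{a+Cr}\ge a-3Cr .$$

Thus $TE+3CrI$ is feasible in Eq. (14). Taking its trace proves (a).

(b) Fix $\eta\in(0,1/2]$. We combine Algorithm 1 with Le Cam's one-step estimator [20].

*Pilot.* Let $n=\lceil T^{3/4}\rceil$. Run $n$ steps of SGD projected on the known ball, with step sizes $1/(\gamma k)$. Each step waits for all clients and uses exactly one sample from each. The squared distances $\Delta_k$ to $w^*$ satisfy

$$\mathbb E\Delta_{k+1}\le(1-\tfrac2k)\mathbb E\Delta_k+Ck^{-2},\qquad \mathbb E\Delta_{k+1}^2\le(1-\tfrac4k)\mathbb E\Delta_k^2+Ck^{-2}\mathbb E\Delta_k+Ck^{-4}.$$

The resulting point $w_0$ therefore has $\mathbb E\|w_0-w^*\|^4=O(n^{-2})$.

From $n$ further samples per client, compute at $w_0$ the empirical gradient means $\hat m_i$, the empirical covariances $\hat C_i$, and the average Hessian $\hat J\succeq\gamma I$. Their errors are $O(n^{-1/2})$ in $L^4$, relative to the true values at either $w_0$ or $w^*$. The pilot takes $o(T)$ expected rounds, and the law of its results does not depend on $\boldsymbol q$.

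Define $\hat S_{\boldsymbol q}$ from these estimates, and let $\hat S$ be the solution of the corresponding program (14) with least Frobenius norm. Then $\hat S$ is bounded, $\hat S\succeq\hat S_{\boldsymbol 1}$, and $\mathbb E\operatorname{tr}\hat S\le\Pi+o(1)$.

*Main phase.* Let $T'=\lfloor(1-\eta)T\rfloor$. Regard the pairs $(i,t)$ with $t\le T'$ as $NT'$ virtual clients. Pair $(i,t)$ has level $q_i$ and update

$$v_{it}=\nabla\ell(w_0;z_{it})-\hat m_i,$$

where the $z_{it}\sim P_i$ are independent. The next $T'$ real rounds form one round for these virtual clients. If waiting is required, later participations supply the unread samples. Run Algorithm 1 with $\bar q=1$, $\delta=1/T$, and

$$\Sigma=\big(\hat J(\hat S-\hat S_{\boldsymbol 1})\hat J+C'\eta I\big)/T',$$

where $C'$ is a large constant. Output

$$\hat w=w_0-\hat J^{-1}\Big(Y+\frac1N\sum_i\hat m_i\Big).$$

Since $K=O_\eta(\log T)$, Eq. (6) holds for all samples once $T$ is large. Theorem 1(a) then makes $\hat w$ impartial over $[q_0,1]^N$.

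With probability $1-o(1)$, every matrix $T'^{-1}\sum_tv_{it}v_{it}^\top$ is within $\eta$ of $\hat C_i$. On this event, $T'$ times the left side of Eq. (8) is at most $\hat J(\hat S_{\boldsymbol q}-\hat S_{\boldsymbol 1})\hat J+O(\eta)I$. Hence Eq. (8) holds for all $\boldsymbol q\in\mathcal Q$ if $C'$ is large. Waiting thus has probability $o(1)$ and costs $O(T)$ expected rounds when it occurs. The expected total is $T'+o(T)\le T$.

Given the pilot, Theorem 1(a) shows that $Y+N^{-1}\sum_i\hat m_i$ has mean $\nabla L(w_0)$ and covariance

$$\Sigma+\frac1{N^2T'}\sum_i\Big(\mathrm{Cov}(v_{i1})+\frac\eta8\,\mathbb Ev_{i1}v_{i1}^\top\Big).$$

The conditional covariance of $\hat w$ therefore has expected trace at most $(\Pi+O(\eta)+o(1))/T'$. Its conditional bias has norm

$$O\big(\|w_0-w^*\|^2+\|w_0-w^*\|\,\|\hat J-J\|\big),$$

whose expected square is $O(n^{-2})=o(1/T)$. All estimates are uniform over instances. Letting $\eta\to0$ slowly completes the proof. □

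Taking $\mathcal Q=\{\boldsymbol q\}$ shows that the optimum without impartiality is $\operatorname{tr}S_{\boldsymbol q}$. Now let $\mathcal Q$ consist of all permutations of $\boldsymbol q$.

If the matrices $C_i$ are equal, so are the matrices $S_{\boldsymbol q}$. Exact impartiality then costs nothing asymptotically, however much the clients' mean gradients differ.

In general, suppose $\operatorname{tr}(J^{-1}C_iJ^{-1})\le G^2$ for all $i$, and let $t=u_{\lceil N/d\rceil}$. The matrix $tS_{\boldsymbol 1}+G^2N^{-2}\sum_i(u_i-t)_+I$ is feasible, so $\Pi\le G^2H_d/N$. Equality holds for the squared loss when the clients in group $B_l$ sample $\pm G$ times the $l$th coordinate vector with equal probability. This follows by comparing diagonal entries in Eq. (14) and using Eq. (2). Thus $H_d$ also governs the worst case when only the final model is constrained.

## 6 Optimal Participation Contracts Design

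As in [2], a fraction $p_m>0$ of the clients has private cost $e_m$, where $0<e_1<\dots<e_M$. A contract $(q,R)$ gives type $m$ the per-round utility $R-e_mq$. The server offers contracts $(q_m,R_m)$, now indexed by type, subject to budget feasibility (BF), individual rationality (IR) and incentive compatibility (IC). Sections 4 and 5 lead to the problem

$$\min H_d\quad\text{s.t.}\quad N\sum_mp_mR_m\le B,\quad R_m-e_mq_m\ge\max\{0,\,R_n-e_mq_n\}\ \ \forall m,n,\quad 0<q_m\le1.\tag{15}$$

If $B\ge Ne_M$, the single contract $(1,e_M)$ is optimal. Otherwise, put

$$F_m=p_1+\dots+p_m,\qquad U_m=(1-d(1-F_m))_+,\qquad h_m=U_m-U_{m-1},$$

with $U_0=0$. Let $k$ be the first index with $U_k>0$. Let $\Gamma$ be the greatest convex function on $[0,1]$ with $\Gamma(0)=0$ and $\Gamma(U_m)\le e_mF_m$ for $m\ge k$. Denote its slope on $[U_{m-1},U_m]$ by $\phi_m$, so that $0<\phi_k\le\dots\le\phi_M$.

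**Theorem 4.** *For $0<B<Ne_M$, an optimal solution of Eq. (15) is*

$$q_m^*=\min\big\{1,\ \nu\,\phi_{\max\{m,k\}}^{-1/2}\big\},\qquad R_m^*=\sum_{n=m}^Me_n(q_n^*-q_{n+1}^*),$$

*where $q_{M+1}^*=0$ and $\nu>0$ solves $N\sum_{m\ge k}h_m\phi_mq_m^*=B$.*

**Proof.** Adding the IC constraints of two types shows that $q_1\ge\dots\ge q_M$. Consequently, $H_d=\sum_{m\ge k}h_m/q_m$. Set $q_{M+1}=0$. IR for type $M$ and the adjacent IC constraints give $R_m\ge\sum_{n\ge m}e_n(q_n-q_{n+1})$. Therefore

$$\frac BN\ge\sum_{n=1}^Me_nF_n(q_n-q_{n+1})\ge\sum_{n\ge k}\Gamma(U_n)(q_n-q_{n+1})=\sum_{m\ge k}h_m\phi_mq_m .\tag{16}$$

The required $\nu$ exists because $\sum_{m\ge k}h_m\phi_m=\Gamma(1)=e_M>B/N$. For $m\ge k$, the level $q_m^*$ minimizes $1/x+\nu^{-2}\phi_mx$ on $(0,1]$. Multiplying by $h_m$, summing, and using Eq. (16) shows that no feasible set of contracts has a smaller $H_d$.

It remains to check feasibility. Type $m$ obtains utility $\sum_{n\ge j}(e_n-e_m)(q_n^*-q_{n+1}^*)$ from contract $j$. This is maximal and nonnegative at $j=m$, which gives IC and IR. The levels $q_n^*$ drop only at $n=M$ or where $U_n$ is an interior vertex of $\Gamma$. At those indices $\Gamma(U_n)=e_nF_n$, so the total payment is exactly $B$. □

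For $d=1$, this is the ironed square-root allocation familiar from data acquisition [4,5]. For larger $d$, types $1,\dots,k$ share one contract. If $p_M\ge1/d$, a single contract minimizes $H_d$ at every budget.

## 7 Conclusion

In this paper, we studied FL in which the law of the model must not depend on the clients' participation levels. First, we achieved this exactly for bounded updates in any dimension, at the cost of occasional waiting. Second, we showed that the leading worst-case price is set by the least active $1/d$ fraction of the clients, and we derived the contracts that minimize it. Third, under Assumption 1, we found the exact asymptotic price of an impartial final model on every instance.

The results assume independent participation at known levels and a server that sees individual updates. The number of rounds can still depend on the profile, and we have not evaluated the rule experimentally. Two questions remain open: whether the same price is attainable without any waiting, and what an impartial final model costs for non-convex losses.
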